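# A square-root law for the generalized information criterion on convex regularization paths

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the generalized information criterion in Gaussian regression with known variance, when it is evaluated without refitting along a convex regularization path. A model of code length $L$ then needs a penalty of order $\sqrt L$ in addition to its dimension, in place of the usual $L$. For the lasso with $d$ variables, a penalty of order $k+\sqrt{k\log d}$ on solutions of size $k$ gives an oracle inequality for every design and every mean. In the worst case this order is needed to reject pure noise. Under eigenvalue, irrepresentable and identifiability conditions on a true model of size $\kappa_0$, the smallest tuning parameter that makes lasso selection consistent for all such designs has exact order $(\kappa_0+1)\sqrt{\log d}$ as $d\to\infty$.

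**AMS 2000 subject classifications:** Primary 62J07; secondary 62J05.

**Keywords and phrases:** Information criterion, lasso, minimal penalty, consistency, oracle inequality.

**Contents**

1. Introduction
2. Generalized information criterion
3. Asymptotic properties
4. Proofs
5. Conclusions

## 1. Introduction

The generalized information criterion (GIC) adds $\alpha$ times the model size to the deviance. For models of bounded size, Xu and McLeod [18] showed that it is consistent when $\alpha\to\infty$ and $\alpha/n$ has a limit below an average signal-to-noise ratio $\gamma$. They asked what happens when the candidates come from a penalized likelihood method, such as the lasso [14], and the dimension grows.

Tuning by GIC was studied in fixed dimension in [20] and in moderate dimension in [16]. With Gaussian errors and a large number $d$ of variables, the consistency theorems of [7, 17] require $\alpha/\log d\to\infty$. For the lasso at its usual regularization level, the bias condition in [7, Proposition 1] requires $\alpha/(\kappa_0\log d)\to\infty$, where $\kappa_0$ is the true size. (A rate $\sqrt{\log d}$ is stated in [7] for bounded responses, but it does not cover the Gaussian model.)

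These rates come from comparing each candidate with the least squares fit on its support. For least squares fits, the penalty must in general be proportional to the dimension plus the code length of the model [3, 4]; see also [5, 9, 21]. Penalties of the same order are used to select among arbitrary estimators [1].

There is earlier evidence that shrinkage pays for part of the search. It includes the orthogonal case [8, 11], the degrees of freedom and variance formulas at a fixed regularization level [23, 2], and the exponential limits of the covariance test [10]. These results do not control the whole path for an arbitrary design, where the path can have exponentially many segments [12].

We determine the worst-case order of the remaining cost. On any convex regularization path it is at most the dimension plus the *square root* of the code length (Theorem 3.2), and the lasso attains this order (Theorem 3.3). For the lasso, under the conditions of Section 3, this gives consistency throughout a range that starts at order $(\kappa_0+1)\sqrt{\log d}$ and extends to the signal-to-noise threshold of [18]. The order of the lower end cannot be reduced (Theorem 3.1).

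## 2. Generalized information criterion

Let $y=\mu+\varepsilon\in\Re^n$, where $\varepsilon\sim N(0,\sigma^2I_n)$ and $\sigma$ is known. We take $\sigma=1$. The design $X$ is nonrandom and has at most $d$ columns $x_j$, where $d\ge3$. We write $|\cdot|$ for the Euclidean norm, or for the cardinality of a set, and $P_{\mathcal S}$ for the projection on the span of the columns indexed by $\mathcal S$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Put $\mathrm{RSS}(b)=|y-Xb|^2$. A *lasso solution* is any minimizer of

$$\tfrac12\mathrm{RSS}(b)+\lambda J(b)\tag{2.1}$$

with $J(b)=\|b\|_1$, for some $\lambda\ge0$. Let $\kappa(b)$ be the number of nonzero entries of $b$. We minimize

$$\mathrm{GIC}(b)=\mathrm{RSS}(b)+\alpha\kappa(b)\tag{2.2}$$

over all lasso solutions, without refitting and without a bound on their size. The minimum is attained, because RSS is nondecreasing in $\lambda$ and the levels at which some solution is supported within a given set form a closed set. Let $\mathcal S(\alpha)$ be the support of a minimizer and $\kappa(\alpha)$ its size. Our statements hold for every choice of minimizer.

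More generally, a *convex path* is a nonrandom increasing family $(K_\tau)_{\tau\ge0}$ of nonempty closed convex subsets of $\Re^n$. Its fits are $\hat\mu_\tau=\Pi_\tau(y)$, where $\Pi_\tau$ is the projection on $K_\tau$.

Suppose $J\ge0$ is finite, convex and coercive, with $J(0)=0$. Then $K_\tau=\{Xb:J(b)\le\tau\}$ is a convex path, and every minimizer $b$ of (2.1) satisfies $Xb=\Pi_{J(b)}(y)$. Thus the lasso and the group lasso are included. So is total variation denoising, with $K_\tau$ a total variation ball.

A *model list* is a countable nonrandom family of affine subspaces $V_m$, with dimensions $\kappa_m$ and code lengths $L_m$ satisfying $\sum_m e^{-L_m}\le1$. For variable selection we use the spans of subsets of columns, with

$$L_{\mathcal S}=|\mathcal S|\log d+1.\tag{2.3}$$

This is allowed because $e^{-1}(1+1/d)^d\le1$.

## 3. Asymptotic properties

We begin with consistency. Let $\mu=X_0\beta_0$, where $X_0$ consists of the columns in a set $\mathcal S_0$ of size $\kappa_0$, and $\beta_0$ has no zero entries. Put $G=X_0^TX_0$, $s=\operatorname{sign}(\beta_0)$ and $\Delta(\mathcal S)=|(I-P_{\mathcal S})\mu|^2$. Everything may depend on $n$, except the constants $\phi,\rho\in(0,1]$ in the following conditions.

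**C1.** $|x_j|\le1$ for all $j$, and the smallest eigenvalue of $G$ is at least $\phi$.

**C2.** $|x_j^TX_0G^{-1}s|\le1-\rho$ for all $j\notin\mathcal S_0$.

**C3.** $\Delta_n/(\kappa_0\log d)\to\infty$, where $\Delta_n=\min\{\Delta(\mathcal S):|\mathcal S|\le2\kappa_0,\ \mathcal S\not\supseteq\mathcal S_0\}$.

Condition C2 is the irrepresentable condition [22, 15]. Condition C3 is an identifiability condition of the kind used in [5, 18]. No sparse eigenvalue condition is imposed, so the inactive columns may be arbitrarily collinear with one another. Define

$$\gamma_n=\min_{|\mathcal S|<\kappa_0}\frac{\Delta(\mathcal S)}{\kappa_0-|\mathcal S|}.$$

Then $\gamma_n/n$ is the fixed-design version of the $\gamma$ in [18]. If $\kappa_0=0$, only the norm condition remains, and $\gamma_n=\infty$.

**Theorem 3.1.** *Let $d\to\infty$.*

*(1) There is $C=C(\phi,\rho)$ such that, under C1–C3 and for every fixed $\nu\in(0,1)$,*

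$$\Pr\Big\{\mathcal S(\alpha)=\mathcal S_0\ \text{ whenever }\ C(\kappa_0+1)\sqrt{\log d}\le\alpha\le\nu\gamma_n\Big\}\to1.$$

*(2) There is an absolute constant $c>0$ with the following property. If $n\ge\kappa_0+\sqrt{\log d}$, there are designs with unit columns, satisfying C1 and C2 with $\phi=\rho=1$, such that*

$$\Pr\{\kappa(\alpha)>\kappa_0\}\to1$$

*for every $\beta_0$ satisfying C3 and every $0\le\alpha\le c(\kappa_0+1)\sqrt{\log d}$.*

**Corollary 3.1.** *Let $d\to\infty$ and $\kappa_0\le n/2$, and consider BIC, that is, $\alpha=\log n$.*

*(1) If $(\kappa_0+1)^2\log d\le c(\phi,\rho)\log^2n$, then BIC is consistent whenever C1–C3 hold and $\log n=o(\gamma_n)$.*

*(2) If $(\kappa_0+1)^2\log d\ge C\log^2n$, then BIC overfits with probability tending to one for some designs and coefficients satisfying the same conditions.*

For bounded $\kappa_0$, ordinary BIC is therefore consistent under these conditions for $d$ up to $n^{c\log n}$, and it can fail at $n^{C\log n}$.

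The source of these results is the next inequality. It needs none of C1–C3, and its constant does not depend on $n$.

**Theorem 3.2.** *For each $\delta\in(0,1]$ there is $C=C(\delta)$ such that the following holds for every $\mu\in\Re^n$, every convex path, every model list and every $x\ge1$. With probability at least $1-e^{-x}$,*

$$|\langle\varepsilon,\hat\mu_\tau-\mu\rangle|\le\delta|\hat\mu_\tau-\mu|^2+C\big(\kappa_m+\sqrt{L_m}+x\big)\tag{3.1}$$

*for all pairs $(\tau,m)$ with $\hat\mu_\tau\in V_m$.*

**Corollary 3.2.** *(1) In the setting of Theorem 3.2, let $\operatorname{pen}(m)\ge C(\kappa_m+\sqrt{L_m})$ with $C=C(\delta)$ large enough. Suppose $(\hat\tau,\hat m)$ minimizes $|y-\hat\mu_\tau|^2+\operatorname{pen}(m)$ over a possibly data-dependent collection of pairs with $\hat\mu_\tau\in V_m$. With probability at least $1-e^{-x}$,*

$$|\hat\mu_{\hat\tau}-\mu|^2+\operatorname{pen}(\hat m)\le(1+\delta)\inf\big\{|\hat\mu_\tau-\mu|^2+\operatorname{pen}(m)\big\}+Cx,$$

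*where the infimum is over the same collection. For the lasso with any design, this holds if solutions of size $k$ receive a penalty of at least $C(k+\sqrt{k\log d})$.*

*(2) Let $\mu=0$. For every design, with probability at least $1-e^{-\sqrt{\log d}}$, all lasso solutions satisfy*

$$|y|^2-\mathrm{RSS}(b)\le C\big\{\kappa(b)+\sqrt{\kappa(b)\log d}\big\},\tag{3.2}$$

*where $C$ is an absolute constant.*

The order in (3.2) is sharp at every model size. For sizes $k\ge c\log d$, the bound is of order $k$, which is attained by $k$ orthonormal columns at $\lambda=0$. The smaller sizes are covered by the following theorem.

**Theorem 3.3.** *There are absolute constants $c,C>0$ with the following property. If $1\le k\le c\log d$ and $n\ge\sqrt{k\log d}$, there is a design with at most $d$ unit columns such that, for $\mu=0$, some lasso solution satisfies*

$$\kappa(b)\le3k,\qquad |y|^2-\mathrm{RSS}(b)\ge c\sqrt{k\log d},$$

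*with probability at least $1-C\exp\{-c\sqrt{(\log d)/k}\}$.*

### 3.1. Three examples of linear regression

In each example $\mu=0$, one assumption is removed, and a single variable reduces RSS by an amount of order $\log d$.

*Refitting.* Take $d$ orthonormal columns. Refitting the first variable on the lasso path reduces RSS by $\max_j(x_j^Ty)^2=(2+o_P(1))\log d$.

*Discrete errors.* Let the errors be independent random signs, and take as columns all $d=2^n$ vectors in $n^{-1/2}\{-1,1\}^n$. For $\lambda<\sqrt n$, one lasso solution puts the coefficient $\sqrt n-\lambda$ on the column $y/\sqrt n$ and zero elsewhere. It reduces RSS by $\log_2d-\lambda^2$. Hence sub-Gaussian tails alone cannot give (3.2).

*Nonconvex penalties.* SCAD [6] and MCP [19] have slope $\lambda$ at the origin and are constant beyond $a\lambda$, for a fixed $a>1$. Let the columns be a $1/(4a)$-net of the unit sphere of $\Re^n$, with $\log d$ of order $n$. The least squares fit on the column nearest to $y/|y|$ has coefficient above $|y|/2$ and residual norm at most $|y|/(4a)$. It is therefore a strict local minimizer of the penalized criterion at $\lambda=|y|/(2a)$. It reduces RSS by at least $|y|^2/4$.

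## 4. Proofs

We first prove five lemmas. The upper bound combines two classical devices: a mixture of likelihood ratios, as in [13], and the pigeonhole choice of a scale at which the mass of a ball grows slowly.

The square root arises as follows. Locating a point on the path to precision $6^{-q}$ costs order $q$ in the exponent. Among $q$ successive scales there is one at which $e^L$ models cost only $L/q$. We take $q$ near $\sqrt L$.

Regarding measurability, $|\Pi_\tau(y)-\Pi_{\tau'}(y)|^2$ is at most the absolute difference of the squared distances from $y$ to $K_\tau$ and $K_{\tau'}$. So $\Pi_\tau(y)$ has at most countably many discontinuities in $\tau$. It is continuous in $y$, and hence jointly Borel. The events below are projections of Borel sets, and so are Lebesgue measurable.

**Lemma 4.1.** *Fix a convex path, a linear subspace $W$, vectors $\mu\in\Re^n$ and $e,g_1,g_2\in W$, and numbers $|t|\le1/2$ and $\eta>0$. For $i=1,2$, write*

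$$\Pi_{\tau_i}(\mu+e+tg_i)-\mu=v_i+w_i,\qquad v_i\in W,\quad w_i\perp W,$$

*and suppose $|v_i-g_i|\le\eta$. Put*

$$Q_i=\tfrac12(1-t)|v_i|^2+\tfrac12|w_i|^2-\langle e,v_i\rangle.$$

*If $|Q_1-Q_2|\le3\eta^2/4$, then $|g_1-g_2|\le5\eta$.*

*Proof of Lemma 4.1.* By symmetry assume $\tau_2\le\tau_1$. The second fit lies in $K_{\tau_1}$, so the projection inequality for the first fit gives

$$\langle e+tg_1-v_1,v_2-v_1\rangle-\langle w_1,w_2-w_1\rangle\le0.$$

Expanding $Q_2-Q_1$ and using this inequality,

$$\begin{aligned}
Q_2-Q_1&\ge\langle(1-t)v_1-e,v_2-v_1\rangle+\langle w_1,w_2-w_1\rangle+\tfrac12(1-t)|v_2-v_1|^2\\
&\ge t\langle g_1-v_1,v_2-v_1\rangle+\tfrac14|v_2-v_1|^2\\
&\ge-\tfrac12\eta|v_2-v_1|+\tfrac14|v_2-v_1|^2.
\end{aligned}$$

The last expression exceeds $3\eta^2/4$ if $|v_2-v_1|>3\eta$. So $|v_2-v_1|\le3\eta$, and the triangle inequality finishes the proof. □

**Lemma 4.2.** *Let $\varepsilon$ be standard Gaussian on a linear subspace $W$. Fix $\mu\in\Re^n$, a convex path, and a model list with all $V_m\subset W$. Write $\Pi_\tau(\mu+\varepsilon)-\mu=v_\tau+w_\tau$ with $v_\tau\in W$ and $w_\tau\perp W$. For $\delta\in(0,1]$ there is $C_0$, depending only on $\delta$, such that for each $x\ge1$, with probability at least $1-e^{-x}$,*

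$$|\langle\varepsilon,v_\tau\rangle|\le\delta|v_\tau|^2+C_0\big\{\kappa_m+\sqrt{L_m}+x+\log(1+|w_\tau|)\big\}\tag{4.1}$$

*for all $(\tau,m)$ with $v_\tau\in V_m$.*

*Proof of Lemma 4.2.* For $u\ge C_0x$, put $a=2u/C_0\ge1$ and $R=\sqrt{2u/\delta}$. We take $C_0$ large, so that $R\ge1$. Let

$$\mathcal M=\{m:\kappa_m\le a,\ L_m\le a^2\}.$$

The condition on code lengths gives $|\mathcal M|\le e^{a^2}$. Call $\tau$ *admissible* for $\varepsilon$ if

$$|v_\tau|\le R,\qquad|\langle\varepsilon,v_\tau\rangle|\le2u,\qquad|w_\tau|\le e^a.$$

Let $E_\pm(u)$ be the event that some admissible $\tau$ has $v_\tau\in\bigcup_{m\in\mathcal M}V_m$ and $\pm\langle\varepsilon,v_\tau\rangle\ge u$. If (4.1) fails, then one of the events $E_\pm(2^iC_0x)$, $i\ge0$, occurs. Fix $u$ and a sign, and put $t=\pm\delta/2$ with that sign.

*Step 1: a net.* Let $q=\lceil a\rceil\le2a$ and $\eta_j=6^{-j}$ for $0\le j\le q$. For each $m\in\mathcal M$, choose an $\eta_q$-net inside $V_m\cap\{|v|\le R\}$ with at most $(3R6^q)^a$ points. The union $\mathcal N$ of these nets satisfies

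$$|\mathcal N|^{1/q}\le3R(6e)^a.\tag{4.2}$$

Let $N(v,r)$ be the number of points of $\mathcal N$ within distance $r$ of $v$.

Let $\Omega$ be the event that, for all $m,m'\in\mathcal M$, the projection of $\varepsilon$ on the linear span of $V_m\cup V_{m'}$ has norm at most $u$. These spans have dimension at most $4a$. From $\Pr\{\chi^2_l>u^2\}\le2^{l/2}e^{-u^2/4}$ we get, for large $C_0$,

$$\Pr(\Omega^c)\le\exp(4a^2-u^2/4)\le e^{-u}.\tag{4.3}$$

*Step 2: a mixture with small expectation.* For $g\in\mathcal N$, let $B_{j,g}$ be the set of $\varepsilon$ for which some admissible $\tau$ has $|v_\tau-g|\le\eta_j$. Define

$$Y=\sum_{j=1}^q\sum_{g\in\mathcal N}\frac{1\{\varepsilon\in B_{j,g}\}}{N(g,5\eta_j)}\exp\big\{t\langle\varepsilon,g\rangle-\tfrac12t^2|g|^2\big\}.$$

The exponential is the likelihood ratio for a shift by $tg$. Therefore

$$EY=\sum_{j=1}^qE\sum_{g\in\mathcal N}\frac{1\{\varepsilon+tg\in B_{j,g}\}}{N(g,5\eta_j)}.\tag{4.4}$$

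We bound the inner sum for each fixed value of $\varepsilon$. For every $g$ that contributes, choose a $\tau$ witnessing $\varepsilon+tg\in B_{j,g}$, and let $v,w$ be the corresponding components of the fit. Let $Q_g$ be the number in Lemma 4.1, with $\varepsilon$ as the fixed vector in $W$. Admissibility gives $|\langle\varepsilon,v\rangle|\le2u+R^2/2\le3R^2/2$, and hence $|Q_g|\le3R^2e^{2a}$.

Cut this range into intervals of length at most $3\eta_j^2/4$. This divides the contributing points into at most $9R^2e^{2a}36^j$ classes. By Lemma 4.1, each class has diameter at most $5\eta_j$. Thus $N(g,5\eta_j)$ is at least the size of the class of $g$, and each class contributes at most one to the sum. It follows that

$$EY\le10R^2e^{2a}36^{2a}.\tag{4.5}$$

*Step 3: the mixture is large on $E_\pm(u)\cap\Omega$.* Let $v=v_\tau$ witness $E_\pm(u)$. We have $N(v,\eta_q)\ge1$ and $N(v,\eta_0)\le|\mathcal N|$. Hence some $j\in\{1,\dots,q\}$ satisfies

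$$N(v,6\eta_j)\le|\mathcal N|^{1/q}N(v,\eta_j).$$

Take any $g\in\mathcal N$ within $\eta_j$ of $v$. Then $\varepsilon\in B_{j,g}$ and $N(g,5\eta_j)\le N(v,6\eta_j)$. On $\Omega$ we also have $|\langle\varepsilon,g-v\rangle|\le u/6$, so

$$t\langle\varepsilon,g\rangle-\tfrac12t^2|g|^2\ge\frac\delta2\cdot\frac{5u}6-\frac{\delta^2R^2}8=\frac{\delta u}6.$$

Summing over these $N(v,\eta_j)$ points gives $Y\ge e^{\delta u/6}|\mathcal N|^{-1/q}$.

By Markov's inequality, (4.2), (4.3) and (4.5),

$$\Pr\{E_\pm(u)\}\le e^{-u}+30(2u/\delta)^{3/2}\exp(24u/C_0-\delta u/6).$$

For $C_0=C_0(\delta)$ large, this is at most $2e^{-\delta u/8}$ for all $u\ge C_0$. The sum over both signs and over $u=2^iC_0x$ is at most $e^{-x}$, after enlarging $C_0$. □

The next two lemmas construct unfavourable designs. Let $p$ be even and $A=\operatorname{diag}(\frac12I_{p/2},\frac14I_{p/2})$. A finite set $\Theta$ of unit vectors in $\Re^p$ defines a *block*, consisting of the unit columns

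$$\big(A\theta,\ \pm\sqrt{1-|A\theta|^2}\big)\in\Re^{p+1},\qquad\theta\in\Theta.$$

Write the response of a block as $(z,z_0)$, where $z=(z',z'')$ is split into halves. Call it *typical* if $|z'|$ and $|z''|$ are within one percent of $\sqrt{p/2}$, and $|z_0|\le0.01\sqrt p$. Put $I_*=[0.29\sqrt p,\,0.32\sqrt p]$.

**Lemma 4.3.** *There are absolute constants $c_1,c,\eta_*>0$ and $M\ge1$ as follows. Each typical response determines unit vectors $\theta_\lambda$, $\lambda\in I_*$, with*

$$|\theta_\lambda-\theta_{\lambda'}|\ge c_1|\lambda-\lambda'|/\sqrt p,\qquad\langle\theta_\lambda,\theta_{\lambda'}\rangle\ge0.\tag{4.6}$$

*Let $\eta\le\eta_*$. Suppose one point of $\Theta$ is within $\eta$ of $\theta_\lambda$, and no other is within $M\eta$ of $\theta_\lambda$ or $-\theta_\lambda$. Then the block has a lasso solution of size two at level $\lambda$ that reduces RSS by at least $cp$. Moreover, the largest absolute inner product $\Lambda$ of a column with the response satisfies $\Lambda^2-\lambda^2\ge cp$.*

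*Proof of Lemma 4.3.* For $1\le r\le2$, let

$$h(r)=A(I+rA^2)^{-1}z=\Big(\frac{2z'}{4+r},\ \frac{4z''}{16+r}\Big).$$

Its norm decreases from above $0.32\sqrt p$ to below $0.29\sqrt p$, with derivative at most $\sqrt p$ in absolute value. For $\lambda\in I_*$, choose $r$ with $|h(r)|=\lambda$ and put $\theta_\lambda=h(r)/\lambda$.

The ratio of the norms of the two halves of $\theta_\lambda$ is $(|z'|/|z''|)(16+r)/(8+2r)$. It is bounded, and its derivative in $r$ is negative and bounded away from zero. This proves the first part of (4.6). The second part is clear from the formula for $h$. Note also that

$$Az=\lambda(\theta_\lambda+rA^2\theta_\lambda).\tag{4.7}$$

For a unit vector $\theta$, define

$$\beta(\theta)=\frac{\langle A\theta,z\rangle-\lambda}{|A\theta|^2},\qquad\psi(\theta)=\frac{Az-\beta(\theta)A^2\theta}{\lambda}.$$

Then $\langle\theta,\psi(\theta)\rangle=1$. By (4.7), $\beta(\theta_\lambda)=r\lambda$ and $\psi(\theta_\lambda)=\theta_\lambda$. Since $|A\theta|\ge1/4$ and $|z|\le4\lambda$, both $\beta/\lambda$ and $\psi$ are Lipschitz on the sphere with an absolute constant $M_0\ge1$. Take $M=2M_0+1$ and $\eta_*=1/(2M)$.

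Let $\theta\in\Theta$ be the point near $\theta_\lambda$. Then $\beta(\theta)\ge\lambda/2$. If a unit vector $\theta'$ is farther than $M\eta$ from $\theta_\lambda$, then

$$|\theta'-\psi(\theta)|>(M_0+1)\eta\ge|\theta-\psi(\theta)|,$$

so $\langle\theta',\psi(\theta)\rangle<1$. Hence $|\langle\theta',\psi(\theta)\rangle|<1$ for every other $\theta'\in\Theta$.

Give the two columns belonging to $\theta$ the coefficients

$$\tfrac12\Big\{\beta(\theta)\pm z_0/\sqrt{1-|A\theta|^2}\Big\},$$

which are positive by typicality. The residual is $(z-\beta(\theta)A\theta,0)$. Its inner product with either column belonging to $\theta'$ is $\lambda\langle\theta',\psi(\theta)\rangle$. So the lasso optimality conditions hold.

The reduction in RSS is at least $2\lambda\beta(\theta)\ge\lambda^2$. Finally,

$$\Lambda\ge\langle A\theta,z\rangle=\lambda+\beta(\theta)|A\theta|^2\ge(1+1/32)\lambda.\qquad\square$$

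**Lemma 4.4.** *There are absolute constants $p_0,c,C$ as follows. For every integer $k\ge1$ and even $p\ge p_0$, there is a design with $k(p+1)$ rows and at most $\exp(Ckp^2)$ unit columns such that, for a standard Gaussian response, with probability at least $1-Ce^{-cp}$ some lasso solution $b$, at a level $\lambda$, satisfies*

$$\kappa(b)\le3k,\qquad|y|^2-\mathrm{RSS}(b)\ge ckp,\qquad\|X^Ty\|_\infty^2-\lambda^2\ge cp.$$

*Proof of Lemma 4.4.* We use $k$ blocks on disjoint sets of rows, so that the lasso separates over blocks. Let $\omega(r)$ be the uniform probability of a spherical cap of Euclidean radius $r$. Set

$$C_1=e(1+2M),\qquad\eta=C_1^{-2kp},\qquad N=1/\omega(M\eta).$$

For $p_0$ large, $\eta\le\eta_*$. The usual covering bounds give

$$\omega(M\eta)\le(1+2M)^p\omega(\eta),\qquad N\le(1+2/\eta)^p.$$

Choose the $k$ sets $\Theta$ as independent uniform Poisson processes on the sphere, each with mean size $N$, independently of $y$.

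A block is atypical with probability at most $Ce^{-cp}$. By Markov's inequality, and after changing the constants, at most $k/(p+1)$ blocks are atypical with probability at least $1-Ce^{-cp}$. Fix such a response.

Choose at least $c/\eta$ levels $\lambda_i\in I_*$ with spacing $3M\eta\sqrt p/c_1$. By (4.6), within each typical block the caps of radius $M\eta$ about the points $\pm\theta_{\lambda_i}$ are disjoint. For a given typical block and level, the hypothesis of Lemma 4.3 holds with probability

$$N\omega(\eta)e^{-2}\ge C_1^{-p}.$$

These events are independent across blocks and levels. The probability that no level works for all typical blocks is therefore at most

$$\exp(-cC_1^{-kp}/\eta)=\exp(-cC_1^{kp}).$$

At a level that works, use the solution of size two in every typical block. In every other block use an extreme point of the solution set. Its active columns are linearly independent, since a dependence would allow a small perturbation in both directions preserving the optimality conditions. So its size is at most $p+1$, and it does not increase RSS over the zero fit.

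The total size is at most $3k$, and at least $k/2$ blocks are typical. Lemma 4.3 gives the other two inequalities.

The failure probability, averaged over designs, is at most $Ce^{-cp}$. With probability at least $1/2$ the design has at most $4kN\le\exp(Ckp^2)$ columns. Some such design has failure probability at most twice the average. □

The last lemma compares a lasso solution with a solution on the true support. Assume C1 and C2. Let $P_0=P_{\mathcal S_0}$, let $W$ be the range of $I-P_0$, and put

$$\tilde\varepsilon=(I-P_0)\varepsilon,\qquad\xi=X_0G^{-1}s,\qquad\beta^\lambda=G^{-1}(X_0^Ty-\lambda s).$$

We extend $\beta^\lambda$ by zeros outside $\mathcal S_0$. For $j\notin\mathcal S_0$, put $\tilde x_j=(I-P_0)x_j$ and $a_j=x_j^T\xi$. Define

$$\lambda_1=\max_{j\notin\mathcal S_0}\max_\pm\frac{\pm\tilde x_j^T\tilde\varepsilon}{1\mp a_j},$$

with $\lambda_1=0$ if there are no inactive columns. The *reduced path* is the convex path in $W$ generated by the columns $\tilde x_j$ and the penalty $\sum_{j\notin\mathcal S_0}(|b_j|-a_jb_j)$. This penalty is coercive by C2.

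**Lemma 4.5.** *Suppose $s_j\beta_j^\lambda\ge B>0$ for all $j\in\mathcal S_0$ and $0\le\lambda\le\lambda_1$. Then $\beta^{\lambda_1}$ is a lasso solution with support $\mathcal S_0$.*

*Let $b$ be a lasso solution at a level $\lambda\le\lambda_1$. Write $Xb-P_0y=v+w$ with $v\in W$ and $w\perp W$, and put $T=\langle\tilde\varepsilon,v\rangle$. Then*

$$|v|^2\le T,\qquad\mathrm{RSS}(\beta^{\lambda_1})-\mathrm{RSS}(b)\le C(\phi,\rho)(\kappa_0+1)T.\tag{4.8}$$

*Moreover, either $v$ is a fit of the reduced path to $\tilde\varepsilon$, or $|w|\le2\sqrt{\kappa_0}\,T/(\rho\phi B)$.*

*Proof of Lemma 4.5.* The residual of $\beta^\lambda$ is $\tilde\varepsilon+\lambda\xi$. Since $X_0^T\xi=s$, the optimality conditions at $\lambda_1$ follow from the definition of $\lambda_1$. This is the usual witness construction [15].

Split $b$ into $b_0$ on $\mathcal S_0$ and $b_1$ on its complement, and let $X_1$ contain the inactive columns. Put $w'=w+\lambda\xi$ and $h=X(b-\beta^\lambda)=v+w'$. The residual of $b$ is $r=\tilde\varepsilon+\lambda\xi-h$. Optimality and C2 give

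$$\langle r,h\rangle\ge\lambda\|b\|_1-\lambda\|\beta^\lambda\|_1,\qquad
\langle\xi,h\rangle\le\|b\|_1-\rho\|b_1\|_1-\|\beta^\lambda\|_1.$$

Subtracting $\lambda$ times the second inequality from the first,

$$T\ge|h|^2+\rho\lambda\|b_1\|_1.\tag{4.9}$$

In particular $|v|^2\le T$.

Next, $X_0^Th=\lambda s-X_0^Tr$. Monotonicity of the subdifferential of the $\ell_1$ norm gives $\langle h,X_0(b_0-\beta^\lambda)\rangle\le0$. Hence $|h|^2\le\langle h,X_1b_1\rangle$, and so

$$|h|\le|X_1b_1|\le\|b_1\|_1,\qquad\lambda|h|\le T/\rho.\tag{4.10}$$

For an index and sign attaining $\lambda_1$,

$$(\lambda_1-\lambda)(1\mp a_j)=\pm x_j^T(r+h)-\lambda\le|h|.$$

Thus $\lambda_1-\lambda\le|h|/\rho$. By (4.9) and (4.10), $\lambda_1^2-\lambda^2\le3T/\rho^2$. Therefore

$$\begin{aligned}
\mathrm{RSS}(\beta^{\lambda_1})-\mathrm{RSS}(b)&=2T-|h|^2+(\lambda_1^2-\lambda^2)|\xi|^2+2\lambda\langle\xi,w'\rangle\\
&\le\big(2+3|\xi|^2/\rho^2+2|\xi|/\rho\big)T.
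\end{aligned}$$

Since $|\xi|^2\le\kappa_0/\phi$, this proves (4.8).

If $\operatorname{sign}(b_0)=s$, then $X_0^Th=0$, so $w'=0$. The optimality conditions outside $\mathcal S_0$ become

$$\tilde x_j^T(\tilde\varepsilon-v)\in\lambda(\partial|b_j|-a_j).$$

These are the optimality conditions for the reduced path.

Otherwise $|b_0-\beta^\lambda|\ge B$, and (4.10) gives

$$\sqrt\phi\,B\le|X_0(b_0-\beta^\lambda)|=|h-X_1b_1|\le2\|b_1\|_1.$$

By (4.9), $\lambda\le2T/(\rho\sqrt\phi B)$. Also $X_0^Tw=-X_0^Tr$ has entries at most $\lambda$ in absolute value, so $|w|\le\lambda\sqrt{\kappa_0/\phi}$. These two bounds give the last assertion. □

### 4.1. Proofs of the theorems

*Proof of Theorem 3.2.* Apply Lemma 4.2 with $W=\Re^n$ and the affine subspaces $V_m-\mu$. Here $w_\tau=0$. □

*Proof of Corollary 3.2.* Let $\mathcal R=|\hat\mu_\tau-\mu|^2+\operatorname{pen}(m)$. The criterion equals

$$|\varepsilon|^2+\mathcal R-2\langle\varepsilon,\hat\mu_\tau-\mu\rangle.$$

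Use (3.1) with $\delta/6$ in place of $\delta$. If the constant in the penalty is large enough, the last term is at most $\delta\mathcal R/3+Cx$ in absolute value, uniformly over all pairs. Part (1) follows because $(1+\delta/3)/(1-\delta/3)\le1+\delta$. For the lasso use (2.3), absorbing its additive constant into $x$.

For part (2), note that $|y|^2-\mathrm{RSS}(b)=2\langle\varepsilon,Xb\rangle-|Xb|^2$. If $b\ne0$, apply (3.1) with $\delta=1/2$ and $x=\sqrt{\log d}$. The case $b=0$ is trivial. □

*Proof of Theorem 3.3.* We may assume that $C\ge4$ in Lemma 4.4. Let $p$ be the largest even integer with $Ckp^2\le\log d$. If $k\le c\log d$ with $c$ small, then $p\ge p_0$ and $p$ has order $\sqrt{(\log d)/k}$. Also $k(p+1)\le\sqrt{k\log d}\le n$. Add zero rows to the design of Lemma 4.4. □

*Proof of Theorem 3.1 (1).* With probability tending to one, $\lambda_1\le2\rho^{-1}\sqrt{\log d}$, by a Gaussian union bound. Consequently,

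$$\sup_{0\le\lambda\le\lambda_1}|\beta^\lambda-\beta_0|\le\frac{|P_0\varepsilon|}{\sqrt\phi}+\frac{\lambda_1\sqrt{\kappa_0}}{\phi}=O_P\big(\sqrt{\kappa_0\log d}\big).$$

Deleting one true variable shows that $\min_j\beta_{0j}^2\ge\Delta_n$. So by C3, Lemma 4.5 applies with $B=\sqrt{\Delta_n}/2$, with probability tending to one. When $\kappa_0=0$, its hypothesis is vacuous and its first alternative always holds.

Put $b^*=\beta^{\lambda_1}$. We show that every solution $b$ with support $\mathcal S\ne\mathcal S_0$ has larger GIC than $b^*$.

*Case 1: $|\mathcal S|\le2\kappa_0$ and $\mathcal S\not\supseteq\mathcal S_0$.* Let $\mathcal U=\mathcal S\cup\mathcal S_0$. Then

$$\mathrm{RSS}(b)\ge|(I-P_{\mathcal S})y|^2\ge|\varepsilon|^2-|P_{\mathcal U}\varepsilon|^2+\big(\sqrt{\Delta(\mathcal S)}-|P_{\mathcal U}\varepsilon|\big)_+^2.$$

A union bound gives $\max_{|\mathcal U|\le3\kappa_0}|P_{\mathcal U}\varepsilon|^2=O_P(\kappa_0\log d)$. Also

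$$\mathrm{RSS}(b^*)=|\tilde\varepsilon|^2+\lambda_1^2|\xi|^2\le|\varepsilon|^2+O_P(\kappa_0\log d).$$

By C3, $\mathrm{RSS}(b)-\mathrm{RSS}(b^*)\ge(1-o_P(1))\Delta(\mathcal S)$, uniformly over this case. For $0\le\alpha\le\nu\gamma_n$ we have $\alpha(\kappa_0-|\mathcal S|)\le\nu\Delta(\mathcal S)$. Thus, with probability tending to one, all these solutions have larger GIC than $b^*$.

*Case 2: $\mathcal S\supsetneq\mathcal S_0$ or $|\mathcal S|>2\kappa_0$.* The number $f=|\mathcal S\setminus\mathcal S_0|$ satisfies

$$1\le f\le2(|\mathcal S|-\kappa_0).$$

If $\lambda>\lambda_1$, then $\mathrm{RSS}(b)\ge\mathrm{RSS}(b^*)$, and $b$ has larger GIC. Suppose $\lambda\le\lambda_1$, and use the notation of Lemma 4.5. The vector $v$ lies in the span of $f$ of the columns $\tilde x_j$.

Conditionally on $P_0y$, the vector $\tilde\varepsilon$ is standard Gaussian on $W$. Take as model list the spans of subsets of the $\tilde x_j$, with code lengths (2.3). Apply Lemma 4.2 twice, with $\delta=1/2$ and $x=\sqrt{\log d}$: once to the reduced path with centre $0$, and once to the lasso path with centre $P_0y$. Both conclusions hold with probability at least $1-2e^{-\sqrt{\log d}}$.

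The first application covers the first alternative in Lemma 4.5. In the second alternative, C3 gives $|w|\le T$ for large $n$, and we use the second application. Since $|v|^2\le T$, in both cases

$$T\le\tfrac12T+C\big\{f\sqrt{\log d}+\log(1+T)\big\}.$$

Hence $T\le Cf\sqrt{\log d}$. By (4.8),

$$\mathrm{RSS}(b^*)-\mathrm{RSS}(b)\le C'(\kappa_0+1)\sqrt{\log d}\;(|\mathcal S|-\kappa_0),$$

where $C'$ depends only on $\phi$ and $\rho$. Any $C>C'$ in the statement completes the proof. □

*Proof of Theorem 3.1 (2).* Take the design of Lemma 4.4 with $k=1$, and with $p$ a small constant multiple of $\sqrt{\log d}$, rounded to an even integer. We can arrange that it has at most $\sqrt d$ columns. Add $\kappa_0$ orthonormal true columns on separate rows, and then add zero rows. For now suppose $\kappa_0\le d-\sqrt d$, so that there are at most $d$ columns in total. Conditions C1 and C2 hold with $\phi=\rho=1$, and $\Delta_n=\min_j\beta_{0j}^2$.

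Let $\Lambda=\max_{j\notin\mathcal S_0}|x_j^Ty|$ and $y_*=\min_{j\in\mathcal S_0}|x_j^Ty|$, with $y_*=\infty$ if $\kappa_0=0$. We have $\Lambda^2=O_P(p)$. By C3 and the bound on $\alpha$, $y_*^2>\Lambda^2+\alpha$ with probability tending to one. The lasso soft-thresholds the true coordinates and treats the block separately.

Consider a solution of size at most $\kappa_0$. If $\lambda<y_*$, all true variables are active, so the block solution is zero and $\lambda\ge\Lambda$. If $\lambda\ge y_*$, the block solution is again zero, and every true coordinate has squared residual at least $y_*^2$. In both cases,

$$\mathrm{GIC}\ge|\tilde\varepsilon|^2+\kappa_0\Lambda^2+\alpha\kappa_0.\tag{4.11}$$

With probability tending to one, Lemma 4.4 supplies a solution with

$$\mathrm{GIC}\le|\tilde\varepsilon|^2-cp+\kappa_0(\Lambda^2-cp)+\alpha(\kappa_0+3).$$

This is smaller than (4.11) when $3\alpha<c(\kappa_0+1)p$, which proves the assertion. □

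*Restriction in Theorem 3.1 (2).* The construction needs room for its inactive columns. Part (2) is therefore asserted only for $\kappa_0\le d-\sqrt d$. The same restriction applies to Corollary 3.1 (2) and to the sharpness of the order $(\kappa_0+1)\sqrt{\log d}$ wherever it is stated. It excludes only the case in which almost all variables are active, and it holds for large $d$ whenever $\kappa_0\le d/2$.

*Proof of Corollary 3.1.* Part (1) follows from Theorem 3.1 (1). For part (2), use the preceding construction with $p$ a small constant multiple of $\min\{\sqrt{\log d},\sqrt C\log n\}$. Then $p\to\infty$, and $\kappa_0+p+1\le n$ for large $n$. Also $(\kappa_0+1)p\ge c\sqrt C\log n$, so the comparison with (4.11) holds for $\alpha=\log n$ when $C$ is large. Choose the coefficients large enough that C3 holds and $\log n=o(\Delta_n)$. In this design $\gamma_n=\Delta_n$ when $\kappa_0\ge1$. □

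## 5. Conclusions

With Gaussian errors of known variance, an information criterion evaluated on a convex regularization path pays for the dimension of a model and for only the square root of its code length. For the lasso, the resulting order $k+\sqrt{k\log d}$ is attained in the worst case. Under C1–C3, with $d\to\infty$ and $\kappa_0\le d-\sqrt d$, the smallest tuning parameter that is consistent for all designs has order $(\kappa_0+1)\sqrt{\log d}$. Consistency then extends up to any fixed fraction of $\gamma_n$. This answers the question in [18] for the Gaussian lasso.

The constants in our upper and lower bounds do not match. Section 3.1 shows that the law can fail after refitting, for discrete errors, and for local solutions of SCAD and MCP. We have not determined whether it holds for least squares under smooth non-Gaussian errors.
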